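\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\paraheader}[1]{\smallskip\noindent{\sffamily\bfseries #1}}

\begin{document}

\title{Equilibrium under a Latency Advantage:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equilibrium under a Latency Advantage}
\institute{}
\maketitle

\begin{abstract}
A bidder who acts late may know the value of an asset when an earlier rival knows only its distribution. Moallemi, Pai and Robinson describe the equilibrium of a first-price auction with a reserve price between two such bidders. We give a short, self-contained proof of their theorem in their setting: the value is atomless with support $\mathbb{R}_+$, its mean is finite and exceeds the reserve, and ties favor the late bidder. The proof includes uniqueness among all mixed strategies, up to bids that cannot win and the bid at one exceptional value. Its main step places the late bidder's bid by comparing the early bidder's payoffs from matching it and from just beating it. No preliminary study of atoms or gaps in the bid distributions is needed, and zero and positive reserves are treated together.
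\end{abstract}

\section{Introduction}\label{sec:intro}

When a volatile asset is sold by sealed bid, a participant who can wait longer has seen more of its price path. \citet{mpr} model this advantage with two bidders. Alice bids early, knowing only the distribution of the common value $V$. Bob bids late, knowing $V$ but not Alice's bid. Their main theorem describes the equilibrium for a reserve price $L<\E[V]$. At a value $v>L$, Bob bids the larger of $L$ and $\E[V\mid V<v]$. Alice draws an independent copy of $V$ and bids as Bob would.

Checking that these strategies form an equilibrium takes a few lines. The harder part is to show that there is essentially no other, and for that part the authors cite \citet{dubra}. This paper proves both parts from the definitions, in the same model (Section~\ref{sec:model}).

The idea is as follows. Suppose that Bob profitably bids $b$ at value $v$. If Alice matches $b$, she beats only types below $v$. If she bids just above $b$, she beats all of them. The types that make the difference all bid $b$, so their values are at least $b$. Hence $\E[(V-b)\mathbf{1}_{\{V<v\}}]$ lies between her two payoffs. Neither payoff exceeds her equilibrium profit, and the first equals it if $b>L$. This gives her profit and Bob's bid. An envelope argument then gives her bid distribution.

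The comparison holds whether or not Bob's types pool at $b$, which is what shortens the proof. We never have to show beforehand that Alice must randomize, that Bob does not, or that their bid distributions are atomless, free of gaps, or supported on the same set. We do not invert an unknown bid function or differentiate a bid distribution.

\subsection{Applications}

\citet{mpr} use the equilibrium to measure what a timing advantage is worth in on-chain auctions. Uniqueness is what makes this quantity well defined. By Theorem~\ref{thm:main}, Bob's expected profit and the seller's expected revenue in their baseline model are the same in every equilibrium.

\subsection{Literature Review}

Bidding against an informed rival goes back to \citet{wilson}. \citet{emw} solve the model without a reserve, and \citet{dubra} identifies and repairs a mistake in their uniqueness proof. The strategies with a fixed reserve appear in the study of drainage leases by \citet{hp}, and \citet{hpw} analyze a random reserve. Textbook accounts are given by \citet[Ch.~5]{milgrom} and \citet[Ch.~8]{krishna}.\footnote{The account of these older works rests on abstracts and recollection. The proof below has not been compared line by line with their full texts.}

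The argument of \citet{mpr} first excludes pure strategies for Alice and shows that she earns zero. It then inverts a bid function assumed to be monotone, solves a first-order condition involving Alice's bid density when $L=0$, and passes to $L>0$. More recently, \citet{mprs} verify related equilibria in which both bidders may have private signals. Their uniqueness statement for the auction without a reserve (Remark~1) is restricted to continuously differentiable increasing strategies with a common bid support and a boundary condition.

Several ingredients below are standard. Lemma~\ref{lem:verify} is the usual verification, as in \citet{krishna} and \citet[Theorem~2 and Proposition~2]{mprs}. The monotonicity of best bids and the envelope argument in Lemma~\ref{lem:alice} are those of \citet{myerson} and \citet{milgrom}. It is also a familiar observation that a bidder lowers any bid that can be lowered without reducing the chance of winning. What this paper adds is the use of the two-sided bound \eqref{eq:sandwich} in place of the usual analysis of atoms and supports. We do not know of an earlier proof that proceeds this way.

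\section{Model}\label{sec:model}

The auction is the baseline model of \citet{mpr}.
\begin{enumerate}
\item One good has common value $V\ge0$ with mean $\mu<\infty$. Its distribution function $F$ is continuous and strictly increasing on $[0,\infty)$, with $F(0)=0$. This holds under their assumption of a density with support $\mathbb{R}_+$.
\item Alice bids $A\ge0$ knowing only $F$. Bob observes $V$, his \emph{type}, and bids $B\ge0$. Both may randomize, and $A$ is independent of $(V,B)$.
\item The reserve satisfies $0\le L<\mu$. Bob wins if $B\ge\max\{A,L\}$, Alice wins if $A>\max\{B,L\}$, and otherwise there is no sale. The winner receives $V$ and pays the winning bid.
\end{enumerate}

Write $\E[X;S]$ for $\E[X\mathbf{1}_S]$. Bob's expected payoff from bidding $b$ at type $v$ is
\[
 (v-b)H(b),\qquad\text{where } H(b)=\Prob(\max\{A,L\}\le b).
\]
We call a maximizer a \emph{best bid} for $v$. Alice's expected payoff from bidding $a$ is
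\[
 \pi(a)=\begin{cases}\E[V-a;\,B<a]&\text{if }a>L,\\ 0&\text{if }a\le L.\end{cases}
\]
In an \emph{equilibrium}, $A$ maximizes $\pi$ with probability one, and every type of Bob makes a best bid with probability one. Since Bob does not see $A$, this is perfect Bayesian equilibrium.

\section{Results}\label{sec:results}

We state the theorem as a description of all equilibria and then prove it.

\subsection{Equilibrium in the Baseline Model}

Let $g(v)=\E[V\mid V<v]$ for $v>0$, let $g(0)=0$, and put
\[
 \beta_L(v)=\begin{cases}\max\{L,g(v)\}&\text{if }v>L,\\ 0&\text{if }v\le L.\end{cases}
\]

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, it is an equilibrium for Bob to bid $\beta_L(V)$ and for Alice to bid $\beta_L(V')$, where $V'$ is an independent copy of $V$. More precisely, a pair of strategies is an equilibrium if and only if:
\begin{itemize}
\item[(a)] each type $v>L$ bids $\beta_L(v)$ with probability one;
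\item[(b)] each type $v<L$ bids less than $L$, and type $L$ bids at most $L$, with probability one;
\item[(c)] $\max\{A,L\}$ has the same distribution as $\max\{\beta_L(V),L\}$.
\end{itemize}
\end{theorem}

Two comments relate this statement to Theorem~1 of \citet{mpr}.

\paraheader{The threshold.} We have $g(v)<v$ for $v>0$. The function $g$ is continuous because $F$ is. It is strictly increasing because raising $v$ adds mass above the current average, and it tends to $\mu$. So there is a unique $\underline v$ with $g(\underline v)=L$, and $\underline v\ge L$. Thus $\beta_L$ equals $L$ on $(L,\underline v)$ and $g$ on $[\underline v,\infty)$, which is their formula.

\paraheader{The meaning of uniqueness.} Conditions (a)--(c) leave open only the choice among bids that cannot win, and whether the single type $v=L$ bids the reserve. Since the conditions are sufficient, no stronger uniqueness statement is true.

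\subsection{Proof of Theorem \ref{thm:main}}

For the first three lemmas, fix any equilibrium. Let $\pi^*=\max_a\pi(a)\ge0$ be Alice's payoff, and let $m=\inf\{b:H(b)>0\}\ge L$. A type $v>m$ can earn a positive payoff by bidding between $m$ and $v$. Each of his best bids $b$ therefore has $H(b)>0$, and so $b\ge m$.

\begin{lemma}\label{lem:sandwich}
If $b$ is a best bid for a type $v>m$, then
\[
 F(v)\,(g(v)-b)\le\pi^*,\qquad\text{with equality if } b>L.
\]
\end{lemma}

\begin{proof}
A best bid that wins with positive probability wins strictly more often than any lower bid, since otherwise the lower bid would be better. So if $c\ne b$ is a best bid for a type $w$, then $H(c)-H(b)$ is nonzero and has the sign of $c-b$. Adding the inequalities
\[
 (v-b)H(b)\ge(v-c)H(c),\qquad (w-c)H(c)\ge(w-b)H(b)
\]
gives $(w-v)(H(c)-H(b))\ge0$. As $\Prob(V=v)=0$, it follows that, up to null events,
\[
 \{B<b\}\subseteq\{V<v\}\subseteq\{B\le b\}.
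\]
These events differ only within $\{B=b\}$. There $V\ge b$ almost surely, since $H(b)>0$ and a best bid does not lose money. Hence
\begin{equation}\label{eq:sandwich}
 \E[V-b;\,B<b]\;\le\;\E[V-b;\,V<v]\;\le\;\E[V-b;\,B\le b].
\end{equation}
The middle term is $F(v)(g(v)-b)$. By dominated convergence, the right term is $\lim_{a\downarrow b}\pi(a)$, which is at most $\pi^*$.

If $b>L$, the left term is $\pi(b)$. For every $c\in(L,b)$ we have $H(c)<H(b)$, so Alice bids in $(c,b]$ with positive probability, and this interval contains a maximizer of $\pi$. By dominated convergence again, $\pi$ is left-continuous at $b$. Thus $\pi(b)=\pi^*$, and equality holds throughout \eqref{eq:sandwich}. \qed
\end{proof}

Applying this to the types just above $m$ identifies both $m$ and $\pi^*$.

\begin{lemma}\label{lem:bob}
Alice earns zero, and $\beta_L(v)$ is the only best bid for each type $v>L$.
\end{lemma}

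\begin{proof}
If $m>L$, then $g(m)<m$, so some $v>m$ has $g(v)<m$. A best bid for this type has $b\ge m>L$, and Lemma~\ref{lem:sandwich} gives $\pi^*<0$, which is impossible. So $m=L$.

If $\pi^*>0$, then Alice almost surely bids above $L$, so $H(L)=0$. Every type $v>L$ then has a best bid $b>L$, and $\pi^*=F(v)(g(v)-b)\le v-L$. Letting $v\downarrow L$ gives a contradiction. So $\pi^*=0$.

Lemma~\ref{lem:sandwich} now says that a best bid $b$ for $v>L$ satisfies $b\ge g(v)$, with equality if $b>L$. Since $b\ge L$, this means $b=\max\{L,g(v)\}$. \qed
\end{proof}

Bob's bids in turn determine the distribution he is bidding against.

\begin{lemma}\label{lem:alice}
The function $H$ is the same in every equilibrium.
\end{lemma}

\begin{proof}
For $v>L$, let $q(v)=H(\beta_L(v))$, and let $U(v)=(v-\beta_L(v))\,q(v)>0$ be Bob's payoff. No type gains by making another's bid, so
\[
 q(v)\le\frac{U(w)-U(v)}{w-v}\le q(w)\qquad\text{for } L<v<w.
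\]
Since $0\le q\le1$, the function $U$ is continuous. Hence so is $q(v)=U(v)/(v-\beta_L(v))$, and the same inequalities give $U'=q$. Also $(v-b)H(b)\le U(v)\le v$ for every bid $b$, and $H(b)\to1$ as $b\to\infty$. Therefore
\[
 (\log U)'(v)=\frac{1}{v-\beta_L(v)}\quad\text{for all } v>L,
 \qquad \lim_{v\to\infty}\frac{U(v)}{v}=1.
\]
The derivative determines $U$ up to a constant factor, and the limit fixes that factor. This determines $q$, and hence $H$ on $(L,\mu)$. Finally, $H$ vanishes below $L$, is right-continuous at $L$, and equals $1$ on $[\mu,\infty)$ because $H(\mu)\ge q(v)\ge U(v)/v\to1$. \qed
\end{proof}

It remains to check the proposed strategies.

\begin{lemma}\label{lem:verify}
Any strategies satisfying (a)--(c) form an equilibrium.
\end{lemma}

\begin{proof}
The bids in $[L,\mu)$ are the numbers $g(x)$ with $x\ge\underline v$. By (c), we have $H(g(x))=F(x)$ for these $x$, and $A<\mu$ almost surely.

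By (a) and (b), a bid $g(x)>L$ by Alice wins exactly when $V<x$, so it earns $\E[V-g(x);\,V<x]=0$. A bid $a\le L$ also earns zero, and a bid $a\ge\mu$ earns $\mu-a\le0$. Her strategy is therefore optimal.

A type $v\le L$ of Bob cannot earn a positive payoff, and earns zero under (b). A type $v>L$ who bids $g(x)$, with $x\ge\underline v$, earns
\[
 (v-g(x))F(x)=\E[v-V;\,V<x].
\]
The right side increases in $x$ up to $v$ and decreases afterwards. It is thus largest at $x=\max\{v,\underline v\}$, that is, at the bid $\beta_L(v)$, where it is positive. A bid below $L$ earns zero. A bid of $\mu$ or more earns at most $v-\mu$, the limit of the right side as $x\to\infty$. So $\beta_L(v)$ is a best bid. \qed
\end{proof}

The strategies $\beta_L(V)$ and $\beta_L(V')$ satisfy (a)--(c), so they form an equilibrium by Lemma~\ref{lem:verify}. Any other equilibrium satisfies (a) by Lemma~\ref{lem:bob} and (c) by Lemma~\ref{lem:alice}. A bid excluded by (b) has $b\ge L$ and $b>v\ge0$. By (c) it wins with positive probability, so it loses money and is not a best bid. Thus (b) holds as well, and Theorem~\ref{thm:main} is proved. \qed

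\begin{thebibliography}{10}

\bibitem[Dubra(2006)]{dubra}
Dubra, J.: A correction to uniqueness in ``Competitive bidding and proprietary information''. Journal of Mathematical Economics 42, 56--60 (2006)

\bibitem[Engelbrecht-Wiggans et~al.(1983)]{emw}
Engelbrecht-Wiggans, R., Milgrom, P.R., Weber, R.J.: Competitive bidding and proprietary information. Journal of Mathematical Economics 11, 161--169 (1983)

\bibitem[Hendricks and Porter(1988)]{hp}
Hendricks, K., Porter, R.H.: An empirical study of an auction with asymmetric information. American Economic Review 78, 865--883 (1988)

\bibitem[Hendricks et~al.(1994)]{hpw}
Hendricks, K., Porter, R.H., Wilson, C.A.: Auctions for oil and gas leases with an informed bidder and a random reservation price. Econometrica 62, 1415--1444 (1994)

\bibitem[Krishna(2009)]{krishna}
Krishna, V.: Auction Theory, 2nd edn. Academic Press (2009)

\bibitem[Milgrom(2004)]{milgrom}
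Milgrom, P.: Putting Auction Theory to Work. Cambridge University Press (2004)

\bibitem[Moallemi et~al.(2025)]{mpr}
Moallemi, C., Pai, M.M., Robinson, D.: Latency advantages in common-value auctions. arXiv:2504.02077 (2025)

\bibitem[Moallemi et~al.(2026)]{mprs}
Moallemi, C.C., Pai, M.M., Robinson, D., Schlegel, C.: The geography of (concurrent) block proposing. arXiv:2610.18812 (2026)

\bibitem[Myerson(1981)]{myerson}
Myerson, R.B.: Optimal auction design. Mathematics of Operations Research 6, 58--73 (1981)

\bibitem[Wilson(1967)]{wilson}
Wilson, R.B.: Competitive bidding with asymmetric information. Management Science 13, 816--820 (1967)

\end{thebibliography}

\end{document}
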